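# A Short Proof of the Surrogate-Ranking Approximation Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartline and Taggart showed that when an auction with $n$ bidders is repeated $T$ times, a mechanism that sees only each bidder's rank within her own population can match any monotone allocation algorithm up to an $O(\sqrt[3]{n/T})$ fraction of its welfare and, for regular distributions, its virtual welfare. We give an elementary proof of this theorem from a single lemma. The proof treats both objectives at once, and its only probabilistic estimate is the variance of a binomial distribution. It also reduces the loss to $\sqrt{2n/T}$, which we show is optimal for welfare up to a constant factor.

## 1 Introduction

This paper simplifies the analysis of the surrogate-ranking mechanisms of Hartline and Taggart (2017). These mechanisms collect $T$ independent copies of an auction, each with one bidder from each of $n$ populations. Every bid is ranked among the $T$ bids from its population and replaced by a surrogate value attached to that rank. Bidders thus compete only with identically distributed rivals, which makes equilibria tractable under winner-pays-bid and all-pay rules.

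The main theorem of Hartline and Taggart (their Theorem 21) says that ranks carry almost all the information a designer needs. Its guarantee is multiplicative, and it allows unbounded values and arbitrary feasibility constraints. We prove it in the same generality, with a better bound, and without using any of their lemmas.

### 1.1 Motivating Example: A Rare High Value

Suppose that a bidder has value $1$ with probability $p$ and value $0$ otherwise. A posted price serves exactly the $N\sim\mathrm{Bin}(T,p)$ bidders of value $1$. A ranking algorithm must instead fix a quota in advance. The natural quota is $Tp$, randomly rounded, but it loses almost all the welfare when $Tp$ is much smaller than one.

Now enlarge the quota by $k$. Since $d-k\le d^2/(4k)$ for every real $d$, the expected number of high bidders left out is

$$\mathbb E\,(N-Tp-k)^+\le \frac{\operatorname{Var}N}{4k}\le\frac{Tp}{4k}.$$

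This is a $1/(4k)$ fraction of the welfare, however small $p$ is. The extra service affects a $k/T$ fraction of the auctions for each of the $n$ populations. One therefore expects a total loss of order $1/k+nk/T$, which is of order $\sqrt{n/T}$ for the best $k$.

### 1.2 Approach and Results

Our proof is a two-sided version of this calculation. We spread the ranks evenly over an interval slightly larger than $[0,1]$ and give the resulting numbers to the target algorithm as if they were quantiles. Lemma 6 shows that this loses little against any posted price. The theorem follows because a monotone algorithm offers each bidder a random posted price.

The original proof passes through three algorithms in turn: top promotion, binning by resampling, and ranking. Each transition has its own analysis (their Sections 4.2–4.4 and Appendices B–D). These analyses use inverse and cumulative allocation rules, separate worst-case distributions for welfare and revenue, and binomial sums estimated by Stirling's formula.

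We compare ranking directly with the target, which removes those steps and also accounts for the better rate. Hartline and Taggart compare a quota with the price that sells the same amount in expectation, at a relative loss of order $1/\sqrt k$. We compare it with the original price. The extra $k$ units then absorb the fluctuations in demand, and the loss is of order $1/k$.

### 1.3 Related Work

The closest work is Hartline and Taggart (2017), and we keep several of its ideas. These are the promotion of extreme quantiles with a rescaling of the rest, the decomposition into posted prices, and the conditioning on no other bidder being promoted. Our inequality (3) plays the role of their triangular worst-case revenue curve. A later version (Hartline and Taggart, 2019) recasts the work in terms of sample complexity. As we recall it, that version retains the cube-root bound and rescales at both ends of quantile space. We have not rechecked its text, and we claim no novelty for the two-sided rescaling. Our contribution is the direct comparison in Lemma 6, the rate it gives, and the matching lower bound.

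Surrogates come from the reductions of Bayesian mechanism design to algorithm design by Hartline and Lucier (2010), Hartline et al. (2011), and Bei and Huang (2011). For values in $[0,1]$, Hartline et al. (2011) obtain an additive welfare loss of $O(n/\sqrt T)$ from a ranking rule. Linking independent decisions through quotas is due to Jackson and Sonnenschein (2007), and Ball and Kattwinkel (2026) bound the error of quota mechanisms with finitely many decisions.

Our tools are classical. Randomizing a rank to make it exactly uniform is a standard statistical device. Bounding an expected shortfall by a quadratic goes back at least to Scarf (1958) in inventory theory; see also Bowers (1969).

## 2 Preliminaries

A *stage* has $n$ agents with independent values in $[0,\infty)$, drawn from $F_1,\dots,F_n$, and an arbitrary nonempty set $X\subseteq\{0,1\}^n$ of feasible allocations. A *stage algorithm* $\hat x$ maps value profiles to $X$, possibly at random, and $\hat x_i$ denotes the probability that it serves agent $i$. It is *monotone* if each $\hat x_i$ is nondecreasing in the $i$th value. The *batched environment* consists of $T$ independent stages. The $T$ agents with distribution $F_i$ form *population* $i$. The stages are symmetric, so we measure performance in a single stage.

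We write agent $i$'s value as $v_i(q_i)$, where the *quantile* $q_i$ is uniform on $(0,1)$ and $v_i$ is nonincreasing. Her *virtual value* $\phi_i(q_i)$ is the derivative of the revenue curve $R_i(q)=q\,v_i(q)$. The distribution is *regular* if $R_i$ is concave, with the usual condition $R_i(0^+)=0$. The *welfare* and *virtual welfare* that an allocation $x$ obtains from population $i$ are $\mathbb E[v_i(q_i)x_i]$ and $\mathbb E[\phi_i(q_i)x_i]$. One property of these objectives suffices for our analysis.

**Definition 1.** A function $g:(0,1)\to\mathbb R$ is *admissible* if it is nonincreasing and integrable, and $\int_0^1 g\ge0$.

If $F_i$ is regular then $\phi_i$ is admissible, since $\int_0^1\phi_i=R_i(1^-)\ge0$. If $F_i$ has finite mean then $v_i$ is admissible. We assume finite means until Appendix B, which covers the degenerate remaining case.

We use Chebyshev's integral inequality. If $g$ and $a$ are nonincreasing on a bounded interval $J$, with $g$ integrable and $a$ bounded, then

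$$\int_J g\,a\ \ge\ \Big(\frac1{|J|}\int_J a\Big)\int_J g. \tag{1}$$

To see this, integrate $(g(q)-g(q'))(a(q)-a(q'))\ge0$ over $J\times J$. In particular,

$$\int_0^1 g\,a\ \ge\ 0\qquad\text{for admissible $g$ and nonincreasing }a:(0,1)\to[0,1]. \tag{2}$$

## 3 Surrogate-Ranking Mechanisms

The following family of algorithms is due to Hartline and Taggart (2017).

**Definition 2.** A *surrogate-ranking algorithm* consists of a stage algorithm $\hat x$ and surrogate values $\psi_i^1\ge\dots\ge\psi_i^T$ for each population $i$. It sorts each population's $T$ inputs in decreasing order, breaking ties uniformly at random. A stage whose agents have ranks $r_1,\dots,r_n$ receives the allocation $\hat x(\psi_1^{r_1},\dots,\psi_n^{r_n})$.

We evaluate these algorithms on true values, so we may take the ranking to be by increasing quantile. As in the original proof, the surrogate values may be drawn at random, independently of the inputs. Equivalently, one can use fixed surrogates $T,T-1,\dots,1$ as labels and let the stage algorithm make the draw.

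Adding winner-pays-bid or all-pay payments gives a *surrogate-ranking mechanism*. We recall Hartline and Taggart's description of its equilibrium, which is needed only for Corollary 4.

Fix the surrogates and a monotone stage algorithm, and let the distributions be atomless with interval supports. If every other population bids symmetrically, their ranks in a stage are independent and uniform. Population $i$ then faces an i.i.d. position auction, in which rank $j$ is served with a fixed probability that is nonincreasing in $j$. Under either payment rule, such an auction has a symmetric Bayes-Nash equilibrium in which each value is served with the same probability as under ranking by value (see Chawla and Hartline, 2013). These equilibria together form the *symmetric equilibrium* of the mechanism. Its welfare and virtual welfare are those of the algorithm on true values.

## 4 Approximation Analysis

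We now state the main theorem. Its bound is vacuous for $T\le2n$, so we assume $T>2n$ throughout this section.

**Theorem 3.** *Let $\hat x$ be a monotone stage algorithm. There is a surrogate-ranking algorithm, with stage algorithm $\hat x$, that obtains from every population at least a*

$$1-\sqrt{2n/T}$$

*fraction of the welfare that $\hat x$ obtains from it. If the distributions are regular, the same algorithm has the same guarantee for virtual welfare.*

By averaging, the guarantee for total welfare, or for total virtual welfare, is also met by some fixed draw of the surrogates. Hartline and Taggart likewise assume regularity in their analysis of virtual welfare, and Appendix B shows that it is necessary.

We may take $\hat x$ to maximize $\sum_i v_ix_i$ or $\sum_i\phi_ix_i$ over $X$, with ties broken in a fixed order. The first rule is monotone, and so is the second under regularity. When supports start at zero, equilibrium revenue equals virtual welfare (Myerson, 1981). This gives the following strengthening of their Corollaries 22 and 23.

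**Corollary 4.** *For atomless distributions with interval supports, the best surrogate-ranking mechanism for welfare obtains a $1-\sqrt{2n/T}$ fraction of the optimal welfare in its symmetric equilibrium. If the distributions are also regular, with supports starting at zero, the same holds for revenue.*

Section 4.1 treats one agent facing one price. Section 4.2 deduces the theorem.

### 4.1 Pricing vs. Ranking

Fix $\epsilon\in(0,1/2)$ and put $\delta=\epsilon+\frac1{4\epsilon T}$. Consider an agent with quantile $q$ and rank $r$ in her population.

**Definition 5.** Let $\theta$ be uniform on $(0,1)$ and independent of all quantiles. The agent's *position* $u$ and *surrogate quantile* $s$ are

$$u=\frac{r-\theta}{T},\qquad s=\frac{u-\epsilon}{1-2\epsilon}.$$

By symmetry, $r$ is uniform on $\{1,\dots,T\}$ and independent of the unordered set of the population's $T$ quantiles. Hence $u$ is uniform on $(0,1)$ and independent of that set. It follows that $s$ has constant density $1-2\epsilon$ on an interval containing $[0,1]$.

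**Lemma 6.** *For every admissible $g$ and every $p\in(0,1)$,*

$$\mathbb E\big[g(q)\,\mathbf 1\{s\le p\}\big]\ \ge\ (1-\delta)\,\mathbb E\big[g(q)\,\mathbf 1\{q\le p\}\big].$$

*Proof.* Define the two error probabilities

$$\alpha=\Pr[s>p\mid q\le p],\qquad \beta=\Pr[s\le p\mid q>p].$$

The function $a(q)=\Pr[s\le p\mid q]$ is nonincreasing, because increasing $q$ can only increase $r$. Its average is $1-\alpha$ on $(0,p)$ and $\beta$ on $(p,1)$. Applying (1) on these two intervals, and then using $\int_p^1g\ge-\int_0^pg$, gives

$$\int_0^1 g\,a\ \ge\ (1-\alpha)\int_0^p g+\beta\int_p^1 g\ \ge\ (1-\alpha-\beta)\int_0^p g. \tag{3}$$

Since $\int_0^pg\ge0$ by (2), it remains to show that $\alpha+\beta\le\delta$.

Let $z$ be the fraction of the population's $T$ quantiles that are at most $p$, and let $c=\epsilon+(1-2\epsilon)p$. Then

$$q\le p\iff r\le Tz\iff u\le z,\qquad\text{and}\qquad s\le p\iff u\le c.$$

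As $u$ is uniform and independent of $z$,

$$\alpha+\beta=\mathbb E\left[\frac{(z-c)^+}{p}+\frac{(c-z)^+}{1-p}\right]. \tag{4}$$

Writing $d=z-p$, we have

$$\frac{z-c}{p}=\epsilon+\frac{d-\epsilon(1-p)}{p},\qquad \frac{c-z}{1-p}=\epsilon+\frac{-d-\epsilon p}{1-p}.$$

For $b>0$ we have $\pm d-b\le d^2/(4b)$. Take $b=\epsilon(1-p)$ in the first expression and $b=\epsilon p$ in the second. Both are then at most

$$\epsilon+\frac{d^2}{4\epsilon\,p(1-p)}.$$

At most one of the two expressions is positive, so this quantity also bounds the sum inside (4). Finally, $Tz\sim\mathrm{Bin}(T,p)$, so $\mathbb E[d^2]=p(1-p)/T$. Therefore $\alpha+\beta\le\epsilon+\frac1{4\epsilon T}=\delta$. $\square$

### 4.2 Proof of Theorem 3

Set $\epsilon=1/\sqrt{8nT}$. Since $T>2n$, we have $\epsilon<1/2$ and $\delta<1$. Below, $g_i$ denotes either $v_i$ or, under regularity, $\phi_i$.

**The algorithm.** We first extend each $v_i$ to the real line, keeping it finite. For a small $\eta>0$, let $\bar v_i(s)$ be $v_i$ evaluated at the point of $[\eta,1-\eta]$ nearest to $s$. Define

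$$x(\mathbf s)=\hat x\big(\bar v_1(s_1),\dots,\bar v_n(s_n)\big),\qquad \mathbf s\in\mathbb R^n.$$

By dominated convergence, $\mathbb E[g_i(q_i)x_i(\mathbf q)]$ tends to $\mathbb E[g_i(q_i)\hat x_i(\mathbf v(\mathbf q))]$ as $\eta\to0$. Both quantities are nonnegative by (2). We can therefore fix $\eta$ so that, for every $i$ and each objective,

$$\mathbb E[g_i(q_i)\,x_i(\mathbf q)]\ \ge\ (1-\epsilon)\,\mathbb E[g_i(q_i)\,\hat x_i(\mathbf v(\mathbf q))]. \tag{5}$$

Draw $\theta_1,\dots,\theta_n$ independently and uniformly from $(0,1)$. Use the stage algorithm $\hat x$ and the surrogate values

$$\psi_i^j=\bar v_i\!\left(\frac{(j-\theta_i)/T-\epsilon}{1-2\epsilon}\right),$$

which are nonincreasing in $j$. A stage then receives the allocation $x(\mathbf s)$, where $s_i$ is the surrogate quantile of its $i$th agent. The pairs $(q_i,s_i)$ are independent across $i$.

**The agent's own quantile.** Fix $i$ and condition on $\mathbf s_{-i}$. The function $y=x_i(\cdot,\mathbf s_{-i})$ is nonincreasing, and it is constant on each of $(-\infty,\eta]$ and $[1-\eta,\infty)$. So in the decomposition $y=\int_0^1\mathbf 1\{y>\lambda\}\,d\lambda$, each set $\{y>\lambda\}$ is empty, is all of $\mathbb R$, or is a left half-line with endpoint $p\in(0,1)$.

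Lemma 6 applies to the half-lines, whether open or closed, since $q_i$ and $s_i$ have no atoms. The same inequality holds in the other two cases because $\int_0^1g_i\ge0$. Integrating over $\lambda$ and $\mathbf s_{-i}$ gives

$$\mathbb E[g_i(q_i)\,x_i(\mathbf s)]\ \ge\ (1-\delta)\,\mathbb E[g_i(q_i)\,x_i(q_i,\mathbf s_{-i})]. \tag{6}$$

**The other agents' quantiles.** By (2), the integral $\int_0^1g_i(q)\,x_i(q,\mathbf s_{-i})\,dq$ is nonnegative for every $\mathbf s_{-i}$. The vector $\mathbf s_{-i}$ has density $(1-2\epsilon)^{n-1}$ on the unit cube. Discarding the outcomes outside the cube gives

$$\mathbb E[g_i(q_i)\,x_i(q_i,\mathbf s_{-i})]\ \ge\ (1-2\epsilon)^{n-1}\,\mathbb E[g_i(q_i)\,x_i(\mathbf q)]. \tag{7}$$

Chaining (6), (7) and (5), the algorithm retains a fraction of at least

$$(1-\delta)(1-2\epsilon)^{n-1}(1-\epsilon)\ \ge\ 1-2n\epsilon-\frac1{4\epsilon T}\ =\ 1-\sqrt{2n/T}.\qquad\square$$

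## 5 Optimality of the Rate

The welfare bound of Theorem 3 has the right dependence on both $n$ and $T$, even for a single item.

**Theorem 7.** *For all $T\ge n\ge2$, there is a single-item environment in which every surrogate-ranking algorithm loses at least a $\frac1{70}\sqrt{n/T}$ fraction of the optimal welfare.*

The environment has $n-1$ populations with a rare high value, as in Section 1.1, and one population with a sure intermediate value. The sure value makes both kinds of error in Lemma 6 costly. Appendix A gives the proof.

## A Proof of Theorem 7

Let $p=1/n$. Each agent $i<n$ has value $2$ if $q_i\le p$ and value $0$ otherwise. Agent $n$ has value $1$. The optimal welfare is at most $2$.

For $i<n$, let $E_i$ be the event that every agent other than $i$ and $n$ has value $0$. Then $\Pr[E_i]=(1-1/n)^{n-2}\ge1/e$. For any realized values and feasible allocation $x$, the welfare lost is at least

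$$\sum_{i<n}\mathbf 1\{E_i\}\,\big|x_i-\mathbf 1\{q_i\le p\}\big|.$$

Indeed, if no agent has value $2$, then serving some $i<n$ loses $1$. If exactly one does, then failing to serve her loses at least $1$. Otherwise the sum is zero.

Fix $i<n$, and let $N\sim\mathrm{Bin}(T,p)$ count the quantiles in population $i$ that are at most $p$. Then $q_i\le p$ exactly when $r_i\le N$. Since the algorithm sees only ranks, $N$ is independent of the triple $(x_i,r_i,\mathbf 1\{E_i\})$. Let $N'$ be a fresh copy of $N$. Given $E_i$, the allocation $x_i$ disagrees with $\mathbf 1\{r_i\le N\}$ and with $\mathbf 1\{r_i\le N'\}$ equally often, and $r_i$ is uniform. The triangle inequality and Jensen's inequality give

$$\Pr\big[x_i\ne\mathbf 1\{q_i\le p\}\,\big|\,E_i\big]\ \ge\ \frac{\mathbb E|N-N'|}{2T}\ \ge\ \frac{\mathbb E|N-Tp|}{2T}.$$

The variance of $N$ is $\sigma^2=Tp(1-p)\ge T/(2n)\ge1/2$. Its fourth central moment is at most $3\sigma^4+\sigma^2\le5\sigma^4$. By Hölder's inequality,

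$$\mathbb E|N-Tp|\ \ge\ \frac{\sigma^3}{\sqrt{5\sigma^4}}\ \ge\ \sqrt{\frac{T}{10n}}.$$

The fraction of the optimal welfare lost is therefore at least

$$\frac12\cdot\frac{n-1}{e}\cdot\frac1{2T}\sqrt{\frac T{10n}}\ \ge\ \frac{1}{8e\sqrt{10}}\sqrt{\frac nT}\ >\ \frac1{70}\sqrt{\frac nT}.\qquad\square$$

The atoms in this example are inessential. Adding $\gamma(1-q_i)$ to every value removes them and changes the welfare of any allocation by at most $\gamma$, which can be arbitrarily small.

## B The Hypotheses of Theorem 3

**Infinite means.** Suppose that $F_i$ has infinite mean. A monotone rule obtains infinite welfare from population $i$ if it serves that population with positive probability, and zero welfare otherwise. Run the proof with the admissible function $g_i\equiv1$ in place of $v_i$. It shows that our algorithm serves population $i$ with positive probability whenever $\hat x$ does, so the welfare guarantee still holds.

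**Regularity.** No guarantee for virtual welfare holds without it. Take $n=1$, $X=\{0,1\}$ and $v(q)=(p-q)^+$. Serving the quantiles below $p/2$ gives virtual welfare $p^2/4$. Under any ranking algorithm, the probability $a(q)$ of service is a Bernstein polynomial of degree $T-1$ with coefficients in $[0,1]$, so $|a'|\le T$. Its virtual welfare is thus $-\int_0^1R\,a'\le Tp^3/6$. The ratio tends to zero with $p$.

The condition $R_i(0^+)=0$ is automatic for finite means. It is also used in Appendix B of Hartline and Taggart (2017).

**Monotonicity.** For total welfare and total virtual welfare, monotonicity is needed only to keep $\hat x$ itself as the stage algorithm. Let $\hat x$ be arbitrary; for example, it might be monotone only in expectation over the other agents. For welfare alone, apply Theorem 3 to the welfare maximizer.

For both objectives together, under regularity, note that $g_i=\lambda v_i+(1-\lambda)\phi_i$ is admissible for every $\lambda\in[0,1]$. The pointwise maximizer of $\sum_ig_ix_i$, with a fixed tie-breaking order, is monotone and does at least as well as $\hat x$ on this objective. Apply the proof to it and fix the best draw of the surrogates. This gives a deterministic monotone map from rank profiles to $X$ that obtains a $1-\sqrt{2n/T}$ fraction of $\hat x$'s value for the combined objective. There are finitely many such maps, so by the minimax theorem a single mixture of them meets both guarantees. That mixture is a surrogate-ranking algorithm with labels as surrogates.
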